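\documentclass[a4paper]{scrartcl}

\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled]{algorithm2e}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\OPT}{OPT}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\price}{price}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\km}{km}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}

\begin{document}
\title{Hard-Clustering with Gaussian Mixture Models without Balance or Separation}
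\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In complete-data maximum likelihood estimation (CMLE), one partitions $n$ points in $\IR^d$ into $K$ clusters and fits a weighted spherical Gaussian to each of them.
This is the objective behind the Classification EM heuristic \cite{CG92}.
Bl\"omer, Brauer, and Bujna \cite{BBB16} gave $(1+\eps)$-approximations under two assumptions: the points are far apart, and the optimal clusters have comparable sizes.
Their running times also grow with the distances in the input.

We remove both assumptions and strengthen the guarantee.
For every point set, our algorithm finds $K$ clusters of at least two points each whose log-likelihood is within an \emph{additive} term $\eps nd$ of the best such clustering.
This guarantee is invariant under scaling, and it implies the multiplicative one on the instances of \cite{BBB16}.
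The running time is $K^{\bigO(K/\eps)}\,n^{1+o(1)}\,d$, independent of the spread of the points.

We also show that neither $K$ nor $1/\eps$ can enter the running time polynomially, and that the error cannot be reduced to $nd^{1-\eta}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
Finally, the original multiplicative guarantee can be obtained in time linear in $n$ without any balance assumption.
\end{abstract}

\section{Preliminaries}

In this section, we first state the problem in the terminology of \cite{BBB16}.
Then, we normalize the objective and compare additive and multiplicative errors.
Throughout, $X\subset\IR^d$ is a set of $n$ distinct points and $2\le K\le n/2$.
Running times refer to a real RAM that can evaluate logarithms, exponentials and roots, round numbers, and draw uniform indices and standard Gaussians.

\subsection{Complete-Data Log-Likelihood}

A spherical Gaussian with weight $w$, mean $\mu$ and variance $\sigma^2$ charges a point $x$ the amount
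\[ \cL_x(w,\mu,\sigma^2)\coloneqq\frac d2\ln(2\pi\sigma^2)+\frac{\norm{x-\mu}^2}{2\sigma^2}-\ln w\ . \]
For a mixture $\theta=\{(w_k,\mu_k,\sigma_k^2)\}_{k=1}^K$ with $\sum_k w_k=1$ and a partition $\cC=\{C_1,\dots,C_K\}$ of $X$, put
\[ \cL_X(\theta,\cC)\coloneqq\sum_{k=1}^K\sum_{x\in C_k}\cL_x(w_k,\mu_k,\sigma_k^2)\ . \]
We write $\cL_X(\theta)\coloneqq\min_\cC\cL_X(\theta,\cC)$ and $\cL_X(\cC)\coloneqq\inf_\theta\cL_X(\theta,\cC)$.
A cluster with a single point makes $\cL_X(\cC)=-\infty$, so such clusters have to be excluded.

\begin{definition}[\cite{BBB16}]
A partition is \emph{well-defined} if each cluster has at least two points.
It is \emph{$f$-balanced} if each cluster has at least $n/f(K)$ points.
The set $X$ is a \emph{well-defined instance} if $\norm{x-y}^2\ge 4d/\pi$ for all distinct $x,y\in X$.
\end{definition}

\begin{problem}[CMLE]
Among all well-defined partitions $\cC$ of $X$ into $K$ clusters, find one with the smallest value $\cL_X(\cC)$.
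This value is called $\OPT(X,K)$.
\end{problem}

For a finite nonempty multiset $C$ of points, let $\mu(C)$ be its mean and $v(C)\coloneqq\frac1{\abs C}\sum_{x\in C}\norm{x-\mu(C)}^2$.
We use the standard identities
\begin{align}
\sum_{x\in C}\norm{x-y}^2&=\abs C\left(v(C)+\norm{y-\mu(C)}^2\right)\quad\text{for all }y\in\IR^d\ ,\label{eq:shift}\\
v(C)&=\frac1{2\abs C^2}\sum_{x,y\in C}\norm{x-y}^2\ .\label{eq:pairs}
\end{align}
Two points at distance $\diam(C)$ contribute at least $\diam(C)^2/2$ to $\abs C\,v(C)$.
Hence, for $C\subseteq X$,
\begin{equation}\label{eq:diam}
\frac{\diam(C)^2}{2n}\le v(C)\le\diam(C)^2\ .
\end{equation}
If $S$ consists of $m$ independent uniform samples from $C$, then, as observed in \cite{IKI94},
\begin{equation}\label{eq:inaba}
\mathbb E\,\norm{\mu(S)-\mu(C)}^2=v(C)/m\ .
\end{equation}

\subsection{A Normalized Objective}

The best parameters for a fixed cluster $C_k$ are $w_k=\abs{C_k}/n$, $\mu_k=\mu(C_k)$ and $\sigma_k^2=v(C_k)/d$.
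With $\lambda\coloneqq2/d$, this gives
\begin{equation}\label{eq:F}
\cL_X(\cC)=\frac d2\left(F(\cC)+n\ln\frac{2\pi e}d\right),\quad\text{where}\quad
F(\cC)\coloneqq\sum_{k=1}^K\abs{C_k}\left(\ln v(C_k)+\lambda\ln\frac n{\abs{C_k}}\right).
\end{equation}
Let $F^*$ be the minimum of $F$ over the well-defined partitions into $K$ clusters.
It is finite for every $X$, because the points are distinct.

A \emph{component} is a triple $(w,\mu,v)$ with $w,v>0$ and $\mu\in\IR^d$.
Its cost at a point $x$ is
\[ \cost(x;w,\mu,v)\coloneqq\ln v+\frac{\norm{x-\mu}^2}v-1+\lambda\ln\frac1w\ . \]

\begin{lemma}\label{lem:variational}
Let $\lambda\in[0,2]$, let $\cC$ be a well-defined partition, and let $(w_k,\mu_k,v_k)$, $k\in[K]$, be components with $\sum_kw_k\le1+\eps$. Then,
\[ F(\cC)\le\sum_{k=1}^K\sum_{x\in C_k}\cost(x;w_k,\mu_k,v_k)+2\eps n\ . \]
\end{lemma}
\begin{proof}
We have $\ln v(C_k)\le\ln v_k+v(C_k)/v_k-1$, and $\abs{C_k}v(C_k)\le\sum_{x\in C_k}\norm{x-\mu_k}^2$ by \eqref{eq:shift}.
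By Gibbs' inequality, $\sum_k\abs{C_k}\ln(n/\abs{C_k})\le\sum_k\abs{C_k}\ln(1/w_k)+n\ln(1+\eps)$.
\end{proof}

\subsection{Additive and Multiplicative Errors}

\begin{lemma}\label{lem:lower}
If $X$ is a well-defined instance, then $v(C)/d\ge1/\pi$ for all $C\subseteq X$ with $\abs C\ge2$, and $\OPT(X,K)\ge nd/2$.
\end{lemma}
\begin{proof}
By \eqref{eq:pairs}, $v(C)\ge\frac{\abs C-1}{2\abs C}\cdot\frac{4d}\pi\ge\frac d\pi$.
Then \eqref{eq:F} gives $\OPT(X,K)\ge\frac{nd}2\ln(2e)$.
\end{proof}

So, on well-defined instances, an additive error $\eps nd$ implies a factor $1+2\eps$.
The converse fails.
Scaling $X$ by $s$ adds $nd\ln s$ to the value of every partition.
For large $s$, the instance becomes well-defined and every well-defined partition becomes a $(1+\eps)$-approximation.
Even at the smallest admissible scale, $\OPT(X,K)/(nd)$ can be proportional to the logarithm of the \emph{spread}, which is the ratio of the largest to the smallest distance in $X$.
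An additive error is unaffected by scaling.

\section{Main Results (Theorems \ref{thm:main}, \ref{thm:linear}, and \ref{thm:hard})}

\begin{theorem}\label{thm:main}
Let $X\subset\IR^d$ be any set of $n$ points, $2\le K\le n/2$, and $\eps,\delta\in(0,1/2]$.
There is a randomized algorithm that computes a well-defined partition $\cC$ of $X$ into $K$ clusters and a mixture $\theta$ of $K$ spherical Gaussians with
\[ \Pr\left[\cL_X(\theta,\cC)\le\OPT(X,K)+\eps nd\right]\ge1-\delta\ . \]
It runs in time
\[ \bigO\left(n\log(1/\delta)\left(\frac{d\log n}{\eps^2}+K^{\bigO(K/\eps)}(\log n)^{\bigO(K)}\right)\right). \]
On well-defined instances, the guarantee implies $\cL_X(\theta)\le\cL_X(\theta,\cC)\le(1+2\eps)\OPT(X,K)$.
\end{theorem}

Note that $(\log n)^{\bigO(K)}$ is at most $K^{\bigO(K)}$ if $\log n\le K^2$, and at most $2^{\bigO(\sqrt{\log n}\log\log n)}=n^{o(1)}$ otherwise.

The main theorem of Bl\"omer, Brauer, and Bujna \cite[Theorem~13]{BBB16} achieves $\cL_X(\theta)\le(1+\eps)\OPT(X,K)$ for well-defined instances whose optimal solution is balanced.
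Its running time is linear in $n$ and contains the factors $2^{\tilde\bigO(f(K)/(\eps\delta))}$ and $\log\Gamma$.
Here $f(K)\ge K$, and we may take
\[ \Gamma\coloneqq\ln\left(2\pi(1+\OPT_{diam}^2)\right)+1+2\ln K\ , \]
where $\OPT_{diam}$ is the smallest possible maximum diameter in a partition of $X$ into $K$ sets.
One optimal cluster of constant size makes this bound exponential in $n$.
Their second algorithm \cite[Theorem~15]{BBB16} also gives a multiplicative guarantee on well-defined instances, at the expense of factors $(\log f(K))^K$ and $(\log\log\diam(X)^2+1)^K$.
Coresets for the marginal likelihood \cite{LFKF18,FKW19} likewise give multiplicative guarantees when the variances are bounded from below.

Theorem~\ref{thm:main} has a factor polylogarithmic in $n$ that does not appear in \cite{BBB16}.
If the original guarantee suffices, this factor can be avoided, still without balance.

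\begin{theorem}\label{thm:linear}
Let $X\subset\IR^d$ be a well-defined instance and $\eps,\delta\in(0,1/2]$.
There is a randomized algorithm that computes a mixture $\theta$ of $K$ spherical Gaussians, all of variance at least $1/\pi$, with
\[ \Pr\left[\cL_X(\theta)\le(1+\eps)\OPT(X,K)\right]\ge1-\delta\ . \]
It runs in time $nd\,\log(\Gamma)\log(1/\delta)\,2^{\bigO(K/\eps\cdot\log(K/\eps))}$.
\end{theorem}

The last theorem shows that the form of Theorem~\ref{thm:main} is necessary.

\begin{theorem}\label{thm:hard}
The following tasks are NP-hard, even on well-defined instances with integer coordinates.
\begin{enumerate}
\item For $K=2$ and any fixed $\eta>0$, find a well-defined partition $\cC$ with $\cL_X(\cC)\le\OPT(X,2)+nd^{1-\eta}$.
\item For $K$ given in the input and some absolute constant $\eps_0>0$, find a well-defined partition $\cC$ with $\cL_X(\cC)\le(1+\eps_0)\OPT(X,K)$.
\end{enumerate}
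\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Without balance and separation, there are two obstacles.
First, small clusters are missed by sampling but cannot be ignored: a pair of points at distance $e^{-n}$ contributes about $-4n$ to $F$.
Second, a few remote points may determine the variance of a large cluster.
This leaves up to $n$ candidate scales per cluster, and trying all combinations takes time $n^K$.
We proceed as follows.

\begin{itemize}
\item In Section~\ref{sec:tree} we build a tree that represents all distances up to a factor $n^{\bigO(1)}$.
Such a distortion costs $\bigO(\log n)$ per point, which is affordable for small clusters.
\item In Section~\ref{sec:seeds} we sample means and weights for the large clusters.
\item In Section~\ref{sec:plans} we express the remaining choices, namely the small clusters and all variances, as one optimization problem on the tree.
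The key observation is that, far below its own scale, a component charges all points of a subtree nearly the same amount.
\item In Section~\ref{sec:dp} we solve this problem exactly in near-linear time, and in Section~\ref{sec:together} we combine the steps.
\end{itemize}

Until Section~\ref{sec:together} we work with $F$ only, and $\lambda\in[0,2]$ is arbitrary.
In particular, $\lambda$ need not be tied to the dimension of the points.
Recall that $n\ge4$.

\subsection{Build a Tree of Scales}\label{sec:tree}

Hierarchies of polynomial distortion are a standard way to avoid a dependence on the spread, see \cite{HP11}.
We identify a node of a tree with the set of leaves below it.

\begin{definition}
A \emph{scale tree} is a rooted full binary tree with leaf set $X$, together with numbers $D(u)$ that are zero at the leaves, such that for every node $u$
\begin{enumerate}
\item $\diam(u)\le D(u)$,
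\item $D(u')\le D(u)$ for each child $u'$ of $u$, and
\item $\norm{x-y}\ge D(u)/n^6$ whenever $x$ and $y$ lie in different children of $u$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:tree}
In time $\bigO(nd+n\log n)$, one can compute a tree that is a scale tree with probability at least $5/6$.
\end{lemma}
\begin{proof}
Let $g$ be a standard Gaussian vector and $P(x)\coloneqq n^3\langle g,x\rangle$.
A standard Gaussian $Z$ satisfies $\Pr[\abs Z<n^{-3}]\le n^{-3}$ and $\Pr[\abs Z>n^2]\le n^{-4}$.
Hence, except with probability $\frac{n^2}2(n^{-3}+n^{-4})<\frac16$, all $x,y\in X$ satisfy
\[ \norm{x-y}\le\abs{P(x)-P(y)}\le n^5\norm{x-y}\ . \]
Sort $X$ by $P$ and split the list recursively at a largest gap.
The result is the Cartesian tree of the gaps, which can be built in linear time after sorting.
Let $D(u)\coloneqq\max P(u)-\min P(u)$.
The first two properties are immediate.
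The third holds because the largest gap in $u$ is at least $D(u)/n$.
\end{proof}

We fix a point $r(u)\in u$ for every node $u$, and we attach to $u$ the grid
\[ V(u)\coloneqq\left\{e^{i\eps}\ \middle|\ i\in\IZ,\ \ n^{-14}D(u)^2\le e^{i\eps}\le n^4\eps^{-2}D(u)^2\right\}. \]
It has $\bigO(\eps^{-1}\log(n/\eps))$ elements and is empty at the leaves.
Both ends of the range decrease as we move down the tree.
So, if $u$ is a descendant of $h$, then
\begin{equation}\label{eq:leave}
v\in V(h)\setminus V(u)\quad\Longrightarrow\quad D(u)<\eps\sqrt v/n^2\ .
\end{equation}
If $\abs C\ge2$ and $h$ is the lowest common ancestor of $C$, then $D(h)/n^6\le\diam(C)\le D(h)$.
By \eqref{eq:diam},
\begin{equation}\label{eq:lca}
n^{-14}D(h)^2\le v(C)\le D(h)^2\ .
\end{equation}

\subsection{Generate Seeds for the Large Clusters by Sampling}\label{sec:seeds}

Fix a well-defined partition $\{C_1,\dots,C_K\}$ of value $F^*$, and let $p_k\coloneqq\abs{C_k}/n$.
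We call $C_k$ \emph{large} if
\[ p_k\ge\tau\coloneqq\frac\eps{K\ln n}\ , \]
and \emph{small} otherwise.
There is at least one large cluster, and we number the large clusters first.

We estimate means from uniform samples, as in \cite{IKI94,BBB16}.
However, we make the size of each sample proportional to the size of its cluster.
Thus, clusters that are hard to hit need only a few hits.

\begin{definition}
A \emph{pattern} is a tuple $(m_1,\dots,m_\ell)$ of positive integers with $1\le\ell\le K$ and $\sum_km_k\le K/\eps+\ell$.
A \emph{seed} for this pattern is obtained by drawing, for each $k\le\ell$, $m_k+2$ independent uniform points from $X$.
We let $\mu_k$ be the mean of the first $m_k$ points and $A_k$ the set of the last two, which we call \emph{anchors}.
A seed is discarded unless its $2\ell$ anchors are distinct.
Its weights are
\[ w_k\coloneqq\eps m_k/K\quad(k\le\ell)\ ,\qquad w_k\coloneqq\eps/K\quad(\ell<k\le K)\ . \]
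\end{definition}

There are at most $2^{K/\eps+K}$ patterns, and the weights always satisfy $\sum_{k=1}^Kw_k\le1+\eps$.
The anchors will ensure that the output is well-defined.

In the \emph{correct} pattern, $\ell$ is the number of large clusters and $m_k=\lceil Kp_k/\eps\rceil$.
For this pattern, $w_k\ge p_k$ for all $k\in[K]$.
A seed for it is \emph{good} if it is not discarded, all points drawn for index $k$ lie in $C_k$, and
\begin{equation}\label{eq:good}
\sum_{k\le\ell}\abs{C_k}\frac{\norm{\mu_k-\mu(C_k)}^2}{v(C_k)}\le2\eps n\ .
\end{equation}

\begin{lemma}\label{lem:seed}
A seed for the correct pattern is good with probability at least $\rho\coloneqq2^{-K-1}\tau^{3K}K^{-K/\eps}$.
\end{lemma}
\begin{proof}
All points lie in their respective clusters with probability
\[ \prod_{k\le\ell}p_k^{m_k+2}\ge\tau^{3K}\exp\left(-\frac K\eps\sum_{k=1}^Kp_k\ln\frac1{p_k}\right)\ge\tau^{3K}K^{-K/\eps}\ . \]
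Given this event, the points are independent and uniform in their clusters.
Each pair of anchors is distinct with probability at least $1/2$.
By \eqref{eq:inaba}, the left-hand side of \eqref{eq:good} has expectation $\sum_{k\le\ell}\abs{C_k}/m_k\le\eps n$.
By Markov's inequality, \eqref{eq:good} holds with probability at least $1/2$, independently of the anchors.
\end{proof}

\subsection{Estimate the Costs by Plans on the Tree}\label{sec:plans}

Fix a scale tree and a seed.
We call the indices $k\le\ell$ \emph{fine} and the indices $\ell<k\le K$ \emph{coarse}.
For fine $k$, and for inner nodes $u$ in the second formula, let
\begin{align*}
\price_k(u,v)&\coloneqq\ln v+\frac{(\norm{r(u)-\mu_k}+D(u))^2}v-1+\lambda\ln\frac1{w_k}\ ,\\
\price_0(u)&\coloneqq\ln\left(D(u)^2\right)+\lambda\ln\frac K\eps\ .
\end{align*}
Since $\diam(u)\le D(u)$, every $x\in u$ satisfies
\begin{equation}\label{eq:price}
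\cost(x;w_k,\mu_k,v)\le\price_k(u,v)\quad\text{and}\quad\cost\left(x;\eps/K,r(u),D(u)^2\right)\le\price_0(u)\ .
\end{equation}

\begin{definition}
A \emph{plan} consists of an inner node $h_k$ for each $k\in[K]$, called the \emph{home} of $k$, a value $v_k\in V(h_k)$ for each fine $k$, and a set $A_k\subseteq h_k$ of two anchors for each coarse $k$.
The sets $A_1,\dots,A_K$ must be pairwise disjoint.
\begin{itemize}
\item A fine index $k$ pays the \emph{fee} $\sum_{x\in A_k}\cost(x;w_k,\mu_k,v_k)$.
On each path from $h_k$ down to a leaf, it \emph{offers} $\price_k(u,v_k)$ at the first node $u$ with $v_k\notin V(u)$.
\item A coarse index $k$ pays the fee $2\price_0(h_k)$.
It offers $\price_0(h_k)$ at both children of $h_k$.
\item A point $x\notin\bigcup_kA_k$ pays the cheapest offer made at a node containing $x$, or $\infty$ if there is none.
\end{itemize}
The \emph{value} of the plan is the sum of all these payments.
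\end{definition}

The next two lemmas show that plans capture the objective up to $\bigO(\eps n)$.

\begin{lemma}[From Plans to Partitions]\label{lem:sound}
A plan of finite value $W$ yields a well-defined partition $\cC$ into $K$ clusters with $F(\cC)\le W+2\eps n$.
\end{lemma}
\begin{proof}
Cluster $k$ consists of $A_k$ and of the non-anchors whose cheapest offer comes from $k$, with ties broken arbitrarily.
It has at least two points.
Use the component $(w_k,\mu_k,v_k)$ if $k$ is fine, and $(w_k,r(h_k),D(h_k)^2)$ if $k$ is coarse.
By \eqref{eq:price}, the total cost is at most $W$.
Now apply Lemma~\ref{lem:variational}.
\end{proof}

\begin{lemma}[From Partitions to Plans]\label{lem:complete}
If the seed is good, then there is a plan of value at most $F^*+18\eps n$.
\end{lemma}
\begin{proof}
Let $h_k$ be the lowest common ancestor of $C_k$.
For coarse $k$, let $A_k$ consist of any two points of $C_k$.
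For fine $k$, let $v_k$ be the smallest number $e^{i\eps}\ge v(C_k)$ with $i\in\IZ$.
By \eqref{eq:lca}, $v_k\in V(h_k)$.
Since $A_k\subseteq C_k$ for all $k$, this is a plan.
We bound its value by letting each non-anchor of $C_k$ take the offer of $k$.

Let $k$ be coarse.
The fee and the payments of $C_k$ add up to at most
\[ \abs{C_k}\price_0(h_k)\le\abs{C_k}\left(\ln v(C_k)+\lambda\ln\frac1{p_k}\right)+14\abs{C_k}\ln n\ , \]
by \eqref{eq:lca} and $p_k\le\eps/K$.
Over all small clusters, the last terms sum to at most $14K\tau n\ln n=14\eps n$.

Let $k$ be fine, let $x\in C_k$, and let $u\ni x$ be the node at which $k$ makes its offer.
As $\mu_k$ lies in the convex hull of $C_k$, \eqref{eq:diam} gives $\norm{x-\mu_k}\le\diam(C_k)\le\sqrt{2nv_k}$.
Moreover, $\norm{r(u)-\mu_k}\le\norm{x-\mu_k}+D(u)$.
Hence,
\begin{align*}
\price_k(u,v_k)-\cost(x;w_k,\mu_k,v_k)
&\le\frac{4D(u)\norm{x-\mu_k}+4D(u)^2}{v_k}\\
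&\le\frac{4\eps\sqrt{2n}}{n^2}+\frac{4\eps^2}{n^4}\le\eps\ .\tag{by \eqref{eq:leave} and $n\ge4$}
\end{align*}
So the fee and the payments of $C_k$ add up to at most
\begin{align*}
&\eps\abs{C_k}+\sum_{x\in C_k}\cost(x;w_k,\mu_k,v_k)\\
&\quad=\abs{C_k}\left(\eps+\ln v_k+\frac{v(C_k)+\norm{\mu_k-\mu(C_k)}^2}{v_k}-1+\lambda\ln\frac1{w_k}\right)\tag{by \eqref{eq:shift}}\\
&\quad\le\abs{C_k}\left(\ln v(C_k)+\lambda\ln\frac1{p_k}+2\eps+\frac{\norm{\mu_k-\mu(C_k)}^2}{v(C_k)}\right),
\end{align*}
where we used $v(C_k)\le v_k\le e^\eps v(C_k)$ and $w_k\ge p_k$.
By \eqref{eq:good}, the large clusters exceed their share of $F^*$ by at most $4\eps n$ in total.
\end{proof}

\subsection{Compute an Optimal Plan}\label{sec:dp}

\subsubsection{A Recurrence}

Consider a node $u$.
All offers made at $u$ or above affect the points of $u$ only through their minimum $t\in\IR\cup\{\infty\}$.
Everything else that the subtree of $u$ needs to know is recorded in a \emph{state} $s=(a_1,\dots,a_\ell,b,c)$.
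\begin{itemize}
\item For fine $k$, we have $a_k=\mathsf{below}$ if $h_k$ is $u$ or a descendant of $u$.
We have $a_k=v_k$ if $h_k$ is a proper ancestor of $u$ and $v_k\in V(u)$.
Otherwise, $a_k=\mathsf{none}$.
\item $b$ is the number of coarse indices whose home is $u$ or a descendant of $u$.
\item $c$ is the number of points in $u$ that are anchors of coarse indices whose home is a proper ancestor of $u$.
\end{itemize}
Formally, the states at $u$ are all tuples with $a_k\in V(u)\cup\{\mathsf{below},\mathsf{none}\}$ and integers $b,c\ge0$ with $2b+c\le2K$.

Let $u$ have children $u_1,u_2$.
A \emph{move} from $s$ produces states $s_1,s_2$ for the children in three steps.
\begin{enumerate}
\item Choose some of the indices with $a_k=\mathsf{below}$.
Each of them gets the home $u$ and a value $v_k\in V(u)$, which replaces $a_k$.
Each remaining entry $\mathsf{below}$ is passed to one child of our choice, and the other child gets $\mathsf{none}$.
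\item An entry $\mathsf{none}$ is passed to both children.
A numerical entry $a_k$ is passed to $u_i$ if $a_k\in V(u_i)$.
Otherwise, $u_i$ gets the entry $\mathsf{none}$ and the offer $\price_k(u_i,a_k)$.
\item Choose nonnegative integers with $b=b_0+b_1+b_2$ and $c+2b_0=c_1+c_2$, and pass $(b_i,c_i)$ to $u_i$.
Here $b_0$ coarse indices get the home $u$.
If $b_0>0$, both children get the offer $\price_0(u)$.
\end{enumerate}
The move determines the sum $\kappa$ of the fees of the indices with home $u$.
It also determines the cheapest offer $z_i$ at $u_i$, where $z_i=\infty$ if there is none.
We define
\begin{equation}\label{eq:rec}
\Phi_u(s,t)\coloneqq\min_{\text{moves from }s}\Big(\kappa+\Phi_{u_1}(s_1,\min\{t,z_1\})+\Phi_{u_2}(s_2,\min\{t,z_2\})\Big)\ .
\end{equation}
At a leaf $x$, let $\Phi_x(s,t)\coloneqq\infty$ if $b>0$ or some $a_k$ is $\mathsf{below}$.
In all other cases, with $A\coloneqq A_1\cup\dots\cup A_\ell$, let
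\[ \Phi_x(s,t)\coloneqq\begin{cases}
t&\text{if }x\notin A\text{ and }c=0\ ,\\
0&\text{if }x\notin A\text{ and }c=1\text{, or }x\in A\text{ and }c=0\ ,\\
\infty&\text{otherwise.}\end{cases} \]

\begin{lemma}\label{lem:rec}
The smallest value of a plan is $\Phi_X(s_0,\infty)$, where $X$ is the root and $s_0=(\mathsf{below},\dots,\mathsf{below},K-\ell,0)$.
\end{lemma}
\begin{proof}
Unfolding \eqref{eq:rec}, we minimize over all consistent choices of one move per inner node.
For each such choice, the argument $t$ that reaches a leaf is the cheapest offer on its path from the root.
A plan defines states as described above, and hence such a choice, whose total is the value of the plan.

Conversely, take a choice with finite total.
No leaf has $b>0$ or an entry $\mathsf{below}$.
So each fine index gets exactly one home and value, and exactly $K-\ell$ coarse homes are chosen.
Mark the leaves with $c=1$; they lie outside $A$.
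We hand out the marked leaves bottom-up, such that $c$ of them remain unassigned below each processed node.
At an inner node, $c_1+c_2=c+2b_0$ of them are available, and we give two to each of the $b_0$ coarse indices with this home.
None remain at the root.
The result is a plan whose value is the given total.
\end{proof}

\subsubsection{Evaluation along Heavy Paths}

Let $Q=(\log(n)/\eps)^{\bigO(K)}$ bound the number of states, and of pairs of a state and a move, at any node.
The tree may have depth $n-1$, so tabulating all relevant arguments $t$ could take quadratic time.
Instead, we treat $\Phi_u(s,\cdot)$ as a concave piecewise linear function and use a heavy-path decomposition \cite{ST83}.
Similar ideas have been used for $k$-medians in trees \cite{CLR01,BBCLR03}.

\begin{lemma}\label{lem:dp}
An optimal plan and its partition can be computed in time $Q^{\bigO(1)}\,n\,(d+\log^2n)$.
\end{lemma}
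\begin{proof}
All fees and prices can be computed in time $Q^{\bigO(1)}nd$.

Let $\cF_m$ be the class of functions $t\mapsto\min_{j\in\{0,\dots,m\}}(\beta_j+jt)$ with $\beta_j\in\IR\cup\{\infty\}$, where $0\cdot\infty=0$.
Such a function is nondecreasing.
We store it as the sorted list of its at most $m+1$ linear pieces, and evaluate it by binary search.
For $g\in\cF_m$ and $g'\in\cF_{m'}$, we have $g+g'\in\cF_{m+m'}$ and $\min\{g,g'\}\in\cF_{\max\{m,m'\}}$.
Both are obtained by merging lists in time $\bigO(m+m'+1)$.
By monotonicity,
\begin{equation}\label{eq:trunc}
g(\min\{t,z\})=\min\{g(t),g(z)\}\ .
\end{equation}
By induction, $\Phi_u(s,\cdot)\in\cF_{\abs u}$.

At each inner node, call a child with the most leaves heavy and the other child light.
This splits the tree into heavy paths, which we process bottom-up.
We compute the functions $\Phi_u(s,\cdot)$ explicitly only for the top node of each path.
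Consider a path $x_0,x_1,\dots,x_m$, from a leaf $x_0$ to its top node $x_m$.
Let $y_i$ be the light child of $x_i$.
Its functions are already known.

Take a move from a state $s$ at $x_i$.
Suppose it has fee $\kappa$, gives the state and offer $(s',z')$ to $x_{i-1}$, and gives $(s'',z'')$ to $y_i$.
Put $\psi(t)\coloneqq\kappa+\Phi_{y_i}(s'',\min\{t,z''\})$, which lies in $\cF_{\abs{y_i}}$.
By \eqref{eq:trunc}, the move contributes
\[ \min\left\{\psi(t)+\Phi_{x_{i-1}}(s',t)\ ,\ \ \psi(t)+\Phi_{x_{i-1}}(s',z')\right\} \]
to \eqref{eq:rec}.
Add a dummy state $*$ with $\Phi_u(*,t)=0$ for all $u$, and define a matrix $M_i$ over $\cF_{\abs{y_i}}$ as follows.
The entry $M_i[s,s']$ is the minimum of $\psi$ over the moves from $s$ that give $s'$ to $x_{i-1}$.
The entry $M_i[s,*]$ is the minimum of $\psi+\Phi_{x_{i-1}}(s',z')$ over all moves from $s$.
Finally, $M_i[*,*]=0$, and all remaining entries are $\infty$.
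With $\otimes$ denoting the $(\min,+)$ product, we get for every $t$
\begin{equation}\label{eq:product}
\Phi_{x_i}(\cdot,t)=M_i(t)\otimes\dots\otimes M_1(t)\otimes\Phi_{x_0}(\cdot,t)\ .
\end{equation}

We construct $M_1,M_2,\dots$ in this order.
As soon as all matrices of a dyadic block $\{j2^q+1,\dots,(j+1)2^q\}$ are known, we compute their product from the two halves of the block and store it.
The set $[i]$ is a union of $\bigO(\log n)$ dyadic blocks.
So, once $M_i$ is known, \eqref{eq:product} can be evaluated at any given $t$ in time $\bigO(Q^2\log^2n)$.
At most $Q$ such evaluations provide the numbers $\Phi_{x_i}(s',z')$ that are needed for $M_{i+1}$.

The product of a block $I$ has entries in $\cF_W$ with $W=\sum_{i\in I}\abs{y_i}$, and computing it takes time $\bigO(Q^3W)$.
Each index lies in $\bigO(\log n)$ blocks, and $\sum_i\abs{y_i}<\abs{x_m}$.
Hence, all block products take time $\bigO(Q^3\abs{x_m}\log n)$.
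The same bound covers multiplying out \eqref{eq:product} for $i=m$, which gives the functions of the top node.
Thus, the path takes time $Q^{\bigO(1)}(\abs{x_m}\log n+m\log^2n)$.
A light child has at most half the leaves of its parent, so each point lies below $\bigO(\log n)$ top nodes.
All paths together therefore take time $Q^{\bigO(1)}n\log^2n$.

To recover the plan, start at the root with $(s_0,\infty)$.
At each node, try all moves in \eqref{eq:rec}, evaluate both children by \eqref{eq:product}, and descend with a best move.
This takes time $Q^{\bigO(1)}\log^2n$ per node and also finds the cheapest offer for every leaf.
The anchors are assigned as in Lemma~\ref{lem:rec}.
\end{proof}

\subsection{Combine the Steps}\label{sec:together}

We use the Johnson--Lindenstrauss lemma \cite{JL84,IM98} in the following form.
For a suitable $d'=\bigO(\eps^{-2}\log n)$, a $d'\times d$ matrix of independent centered Gaussians of variance $1/d'$ preserves all squared distances in $X$ up to factors in $[e^{-\eps},e^\eps]$ with probability at least $5/6$.

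\begin{algorithm}[ht]
\KwIn{$X\subset\IR^d$, number of clusters $K$, accuracy $\eps$}
\KwOut{well-defined partition of $X$ into $K$ clusters}
set $\lambda\gets2/d$ and replace $X$ by its random image in $\IR^{d'}$\;
build the tree of Lemma~\ref{lem:tree}\;
take an arbitrary well-defined partition as the first candidate\;
\ForEach{pattern}{
 draw $\lceil2/\rho\rceil$ independent seeds\;
 for each seed that is not discarded, add the partition of an optimal plan to the candidates\;
}
\Return the candidate with the smallest value of $F$ in $\IR^{d'}$\;
\caption{\textsc{Additive-CMLE}$(X,K,\eps)$}\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider Algorithm~\ref{alg:main}.
The projection and the tree each fail with probability at most $1/6$.
By Lemma~\ref{lem:seed}, applied to the projected points, no seed is good with probability at most $e^{-2}<1/6$.
So all three steps succeed with probability at least $1/2$.

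In this case, Lemmas~\ref{lem:sound} and~\ref{lem:complete} show that the output minimizes $F$ on the projected points up to $20\eps n$.
By \eqref{eq:pairs}, the projection changes $F(\cC)$ by at most $\eps n$ for every well-defined $\cC$.
Hence $F(\cC)\le F^*+22\eps n$ on the original points, and \eqref{eq:F} gives
\[ \cL_X(\cC)\le\OPT(X,K)+11\eps nd\ . \]
We run the algorithm $\lceil\log_2(1/\delta)\rceil$ times with accuracy $\eps/11$.
We return the partition with the smallest value of $\cL_X$, together with its best mixture.

In one run, the projection takes time $\bigO(ndd')$.
There are at most $2^{K/\eps+K}\lceil2/\rho\rceil$ seeds, and by Lemma~\ref{lem:dp} each takes time $n(\log(n)/\eps)^{\bigO(K)}$.
Since $(1/\eps)^K\le2^{K/\eps}$, the product is $n\,K^{\bigO(K/\eps)}(\log n)^{\bigO(K)}$.
The claim on well-defined instances follows from Lemma~\ref{lem:lower}.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}

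Here we refine the second algorithm of \cite{BBB16}, which builds on the sample-and-prune technique of \cite{KSS10,ABS10}.
\begin{itemize}
\item In Section~\ref{sec:grids} we guess the weights and a single number, the total cost.
\item In Section~\ref{sec:prune} we choose each variance inside the recursion, from a grid whose step depends on the number of remaining points.
This change removes the balance parameter.
\end{itemize}

\subsection{Generate Candidates for the Cost and the Weights}\label{sec:grids}

We describe a variance by its \emph{level} $a=\frac d2\ln(2\pi\sigma^2)$.
Then $\sigma^2\ge1/\pi$ means $a\ge a_0\coloneqq\frac d2\ln2\ge d/3$.
We only use such variances, so all three terms of $\cL_x$ are nonnegative.

Farthest-point traversal \cite{Gon85} finds $K$ centers in time $\bigO(ndK)$.
Their covering radius $s$ is at most $\OPT_{diam}$, since the centers and a farthest point have pairwise distances at least $s$.
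With uniform weights and variances $1+s^2$, they form a mixture of cost at most $\Gamma nd/2$.
Let $\theta^*$ be the cheaper of this mixture and the mixture of an optimal well-defined partition.
Let $w_k,\mu_k,a_k$ be its weights, means and levels, let $C_k$ be the set of points that it assigns to index $k$, and put $L^*\coloneqq\cL_X(\theta^*)$.
By Lemma~\ref{lem:lower}, we have $a_k\ge a_0$ and
\[ nd/3\le L^*\le\min\{\OPT(X,K),\ \Gamma nd/2\}\ . \]
By doubling from $nd/3$ until we pass the cost of the first mixture, we get $\bigO(\log\Gamma)$ numbers, one of which is a number $U\in[L^*,2L^*]$.

We also try all tuples of positive integers $m_1,\dots,m_K$ with sum at most $K/\eps+K$, and put $\tilde w_k\coloneqq m_k/\sum_lm_l$.
The choice $m_k=\lceil Kw_k/\eps\rceil$ gives $\tilde w_k\ge w_k/(1+\eps)$.

\subsection{Sample and Prune}\label{sec:prune}

Let $\alpha\coloneqq\eps/(12K)$ and $m\coloneqq\lceil2/\eps\rceil$.
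In Algorithm~\ref{alg:search}, $\theta$ holds at most one weighted Gaussian for each index $k\in[K]$.
We write $\cL_R(\theta)$ for the cost of assigning each point of $R$ to its cheapest member of $\theta$.

\begin{algorithm}[ht]
\KwIn{remaining points $R\subseteq X$, partial mixture $\theta$}
\KwOut{a partial mixture that contains $\theta$}
\lIf{$R=\emptyset$}{\Return $\theta$}
draw $\lceil2\alpha^{-m}\ln(2K)\rceil$ samples, each of $m$ independent uniform points from $R$\;
\ForEach{sample $S$, unused index $k$, and $i\in\{0,\dots,\lceil K/(\alpha\eps)\rceil\}$}{
 obtain $\theta'$ from $\theta$ by giving $k$ the weight $\tilde w_k$, mean $\mu(S)$, and level $a_0+i\frac{\eps U}{K\abs R}$\;
 call \textsc{Search}$(R,\theta')$\;
}
\If{$\theta\ne\emptyset$}{
 let $R'$ consist of the $\lfloor\abs R/2\rfloor$ points of $R$ that are most expensive under $\theta$\;
 call \textsc{Search}$(R',\theta)$\;
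}
\Return the result of these calls with the smallest value of $\cL_R$\;
\caption{\textsc{Search}$(R,\theta)$}\label{alg:search}
\end{algorithm}

\begin{lemma}\label{lem:search}
For $U$ and $\tilde w_k$ as above, \textsc{Search}$(X,\emptyset)$ returns $\theta$ with $\cL_X(\theta)\le(1+10\eps)L^*$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
We follow one branch of the recursion.
Suppose that some unused index $k$ has $\abs{C_k\cap R}\ge\alpha\abs R$, as is the case in the first call.
Put $C_k'\coloneqq C_k\cap R$.
By \eqref{eq:inaba} and Markov's inequality, each sample $S$ lies in $C_k'$ and satisfies $\norm{\mu(S)-\mu(C_k')}^2\le\eps v(C_k')$ with probability at least $\alpha^m/2$.
So such a sample exists except with probability $1/(2K)$.
By \eqref{eq:shift}, it satisfies
\[ \sum_{x\in C_k'}\norm{x-\mu(S)}^2\le(1+\eps)\sum_{x\in C_k'}\norm{x-\mu_k}^2\ . \]
Moreover, $a_k\alpha\abs R\le L^*\le U$, so the grid contains a level in $[a_k,a_k+\eps U/(K\abs R)]$.
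We follow the call with this index, sample, and level.
If there is no such index $k$, we follow the call on $R'$.
With probability at least $1/2$, all of the at most $K$ sampling steps succeed.

For $x\in C_k'$, let $\varphi(x)$ be its cost under the Gaussian chosen for $k$, and let $\varphi(x)\coloneqq0$ for all other points.
Adding the errors of the means, levels and weights, we obtain
\begin{equation}\label{eq:phi}
\sum_{x\in X}\varphi(x)\le(1+\eps)L^*+\eps U+\eps n\le(1+6\eps)L^*\ .
\end{equation}

Let the $j$-th pruning step on the branch pass from $R_j$ to $R_{j+1}$ with partial mixture $\theta_j$.
Every call returns a superset of its argument and picks the best result on its own set $R$.
By backward induction, the output costs at most $\sum_j\cL_{R_j\setminus R_{j+1}}(\theta_j)$.
Call $x\in R_j\cap C_k$ \emph{served} if $\theta_j$ uses the index $k$.
Then $x\in C_k'$, so $x$ costs at most $\varphi(x)$ under $\theta_j$.
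Fewer than $K\alpha\abs{R_j}$ points of $R_j$ are unserved.

Let $J$ be the set of steps with an unserved point, and let $t_j$ be the largest cost in $R_j\setminus R_{j+1}$ under $\theta_j$.
For $j\in J$, we have $\abs{R_j}>1/(K\alpha)\ge12$.
Hence $R_{j+1}$ contains at least $\abs{R_j}/2-1/2-K\alpha\abs{R_j}\ge\abs{R_j}/3$ served points, and each of them has $\varphi(x)\ge t_j$.
Given $t\ge0$, apply this to the first $j\in J$ with $t_j>t$, if there is one.
Since the sizes halve in each step,
\[ \sum_{j\in J:\ t_j>t}\abs{R_j}\le6\,\abs{\{x\mid\varphi(x)>t\}}\ . \]
Integrating over $t$ gives $\sum_{j\in J}t_j\abs{R_j}\le6\sum_x\varphi(x)$.
So the pruned unserved points cost at most $6K\alpha\sum_x\varphi(x)$ in total.
By \eqref{eq:phi}, the output costs at most $(1+\eps/2)(1+6\eps)L^*\le(1+10\eps)L^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
With accuracy $\eps/10$, run \textsc{Search} $\lceil\log_2(1/\delta)\rceil$ times for each of the $2^{\bigO(K/\eps)}\log\Gamma$ guesses, and keep the best result.
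Give each unused index its weight $\tilde w_k$, any mean, and variance $1/\pi$.
This does not increase the cost, so Lemma~\ref{lem:search} yields the guarantee.

The loop makes at most $B=(K/\eps)^{\bigO(1/\eps)}$ calls.
Apart from the recursion, a call with $R\neq\emptyset$ takes time $\bigO(B(K+m)\abs Rd)$.
Let $T_j(r)$ be the largest possible sum of $\abs R$ over a recursion that starts with $r$ points and $j$ unused indices.
Then $T_j(r)\le r+B\,T_{j-1}(r)+T_j(\lfloor r/2\rfloor)$ with $T_{-1}=0$ and $T_j(0)=0$.
By induction, $T_j(r)\le2(4B)^jr$, which gives the running time.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}

We reduce from $K$-means, as Tosh and Dasgupta \cite{TD18} did for the marginal likelihood.
In our reduction every point gets a long private coordinate.
This makes the variances so similar that the logarithm in $F$ is almost linear.
Let $\km^*(Y)$ denote the optimal $K$-means cost of $Y$.

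\begin{lemma}\label{lem:reduction}
Let $Y=(y_1,\dots,y_m)$ be points in $\IZ^p$ with $\diam(Y)^2\le B$, and let $2\le K\le m$.
Let $M\ge2$, $n\coloneqq M^4m$ and $d\ge p+n$ be integers.
One can construct a well-defined instance $X\subset\IZ^d$ of $n$ points with the following property.
Each well-defined partition $\cC$ with $\cL_X(\cC)\le\OPT(X,K)+nd/(2M^4)$ yields a partition of $Y$ of $K$-means cost at most
\[ \km^*(Y)+(B^2+5)\,m/M^2\ . \]
Both steps take time polynomial in $d$ and the size of $Y$.
\end{lemma}
\begin{proof}
Let $s\coloneqq\lceil\sqrt d\rceil$, and let $e_{ij}$, for $i\in[m]$ and $j\in[M^4]$, be the unit vectors of $\IR^n$.
The set $X$ consists of the points $s\cdot(y_i,Me_{ij},0,\dots,0)$.
Their squared distances are at least $2dM^2\ge4d/\pi$.

For $C\subseteq X$, let $C^Y$ be the multiset of the underlying points $y_i$, and let $z\coloneqq v(C^Y)/M^2\le B/M^2$.
Then $v(C)=s^2M^2(1+z-1/\abs C)$.
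For $\abs C\ge2$,
\[ z\ge\ln\left(1+z-\frac1{\abs C}\right)\ge\ln(1+z)+\ln\left(1-\frac1{\abs C}\right)\ge z-\frac{B^2}{2M^4}-\frac2{\abs C}\ . \]
The part of $F$ that involves $\lambda$ lies between $0$ and $\frac2dn\ln K\le2K$.
With $\km(\cC)\coloneqq\sum_k\abs{C_k}v(C_k^Y)$, every well-defined partition therefore satisfies
\[ \frac{\km(\cC)}{M^2}-\frac{B^2m}2-2K\le F(\cC)-n\ln(s^2M^2)\le\frac{\km(\cC)}{M^2}+2K\ . \]
An optimal partition of $Y$ into $K$ nonempty parts lifts to a well-defined partition of $X$ with $\km=M^4\km^*(Y)$.
The assumption on $\cC$ reads $F(\cC)\le F^*+m$.
Together,
\[ \km(\cC)\le M^4\km^*(Y)+M^2\left(m+B^2m/2+4K\right)\le M^4\km^*(Y)+M^2(B^2+5)\,m\ . \]
Assigning each $y_i$ to the nearest of the means $\mu(C_k^Y)$ costs at most $\km(\cC)/M^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For the first task, we use that finding an optimal $2$-means partition of points in $\{-1,0,1\}^p$ is NP-hard \cite{ADHP09}.
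Here $B=4p$.
The cost of a partition into at most two parts is a rational number with denominator at most $m^2$, so distinct costs differ by at least $m^{-4}$.
Choose $M$ and $d\ge p+n$ of polynomial size with $(B^2+5)m/M^2<m^{-4}$ and $d^\eta\ge2M^4$.
Then Lemma~\ref{lem:reduction} turns a solution of the task into an optimal $2$-means partition.

For the second task, we use the following result of \cite{ACKS15}, see also \cite[Lemmas~4 and~5]{LSW17}.
There is a constant $\gamma>0$ such that, given $K$ and $m$ vectors in $\{0,1\}^p$ with two ones each, approximating $\km^*$ within the additive error $\gamma m$ is NP-hard.
Here $B=4$.
Choose a constant $M\ge2$ with $21/M^2<\gamma$, and let $d=p+n$.
All squared distances in $X$ are $\bigO(d)$, and $\ln K\le d$.
By \eqref{eq:F}, $\OPT(X,K)\le c\,nd$ for a constant $c$.
So Lemma~\ref{lem:reduction} applies to every $(1+\eps_0)$-approximation, where $\eps_0\coloneqq1/(2cM^4)$.
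\end{proof}

\section{Special Cases}

\subsection{Uniform Weights}

The UCMLE problem of \cite{BBB16} fixes all weights to $1/K$ and drops the terms $-\ln w_k$ from the objective.

\begin{corollary}
Theorem~\ref{thm:main} also holds for the UCMLE problem.
\end{corollary}
\begin{proof}
The objective is given by \eqref{eq:F} with $\lambda=0$.
Lemma~\ref{lem:lower} and Section~\ref{sec:main} cover this value.
\end{proof}

\subsection{Larger Minimum Cluster Sizes}

To suppress spurious clusters, one may require more than two points per cluster.

\begin{corollary}
Let $q\ge2$ be a constant and $n\ge qK$.
Theorem~\ref{thm:main} also holds if the output and the optimum are both restricted to clusters of at least $q$ points.
\end{corollary}
\begin{proof}
Use $q$ anchors per index.
In Lemma~\ref{lem:seed}, $q$ uniform points of $C_k$ are distinct with probability at least $q^{-q}$, so $\rho$ becomes $\frac12q^{-qK}\tau^{(q+1)K}K^{-K/\eps}$.
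A coarse index pays the fee $q\price_0(h_k)$.
States satisfy $qb+c\le qK$, and moves satisfy $c+qb_0=c_1+c_2$.
The rest of Section~\ref{sec:main} is unchanged.
\end{proof}

\end{document}
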